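# The Price of Locality in Leave-One-Out Learning with Log-Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider leave-one-out learning of individual sequences with log-loss, for deterministic binary hypothesis classes of VC dimension at most $d$. Fogel and Feder showed that the worst-case min-max regret on $N$ samples is $(d+o(1))\log(N)/N$, while the pNML learner, which refits the class once for each test label, can have constant regret. We ask how far from the training labels a learner must look to close this gap. A learner is *$r$-local* if it sees the class only through the hypotheses with at most $r$ training errors. It is a *graph learner* if it sees only their one-inclusion graph, error counts and test predictions. For fixed $d$, we prove that the min-max regret of $r$-local graph learners has order
$$\min\left\{1,\ \frac{\log N+N^{d/(r+1)}}{N}\right\},$$
uniformly in $r$. These learners reach the optimal regret at a sharp threshold, $r\sim d\log N/\log\log N$. For arbitrary $r$-local learners, we prove the same rate when $d=1$ or $r<d$. In the remaining cases we prove a lower bound with exponent $d/(4(r+d))$ in place of $d/(r+1)$, which locates their threshold within a factor of four.

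## I. Introduction

In the information-theoretic view of learning, a prediction is a probability assignment $q$, its cost is $-\log q(y)$, and the learner is compared with the best member of a hypothesis class. In the individual setting, this comparison is made on each data sequence, with no stochastic assumption. Fogel and Feder [1] studied batch learning in this setting by hiding each of the $N$ outcomes in turn and averaging the regret. For deterministic binary classes of VC dimension $d$, they showed that the worst-case min-max value of this leave-one-out regret is $(d+o(1))\log(N)/N$.

Their learners for VC classes are global. One repeatedly removes low-degree nodes from the entire one-inclusion graph, and another mixes over all realizable sequences. The predictive normalized maximum likelihood (pNML) needs much less: it appends each possible test label to the training set, refits the class, and normalizes. It can therefore be applied to a class that is available only through a fitting routine. However, [1] also shows that its regret can be $\log 2$ for every $N$, already in VC dimension one.

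A natural hierarchy lies between these extremes. Allow the learner to change up to $r$ training labels before refitting. It then discovers exactly the hypotheses with at most $r$ training errors. We call $r$ the *tolerance*. One change suffices to repair the counterexample of [1], so one might hope that a small tolerance always recovers the optimal regret.

We show that it does not. For a learner chosen before the class, vanishing regret is possible exactly when $r\ge d$, and every fixed tolerance loses a polynomial factor in $N$. For fixed $d$, optimal regret requires a tolerance of order $d\log N/\log\log N$, and we give a learner for which this suffices. Among learners that work with the one-inclusion graph, we determine the whole trade-off up to factors depending only on $d$.

## II. Previous Works

### A. Universal Prediction

The theory of sequential prediction with log-loss is surveyed in [2]. Its min-max solution for individual sequences is the normalized maximum likelihood [3]. Versions that normalize over the next outcome alone appear in [4]. They were proposed as batch learners in [5] and applied to neural networks in [6]. Theorem 10 of [1] shows that two such learners, pNML and pNML-2, fail on the class of sequences with at most one 1. In our terms, that result concerns two particular learners with $r=0$ and $d=1$.

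### B. Batch Learning

Haussler, Littlestone and Warmuth [7] used the one-inclusion graph to obtain leave-one-out error $d/N$ under the 0–1 loss. Forster and Warmuth [8] gave leave-one-out bounds for density estimation and regression. Recent work gives bounds for non-realizable binary labels [9] and optimal bounds for proper prediction with bounded losses [10]. These works do not restrict access to the class.

Two works restrict it in ways related to ours. Qian and Xu [11] aggregate hypotheses whose training loss is close to the minimum. For VC classes they use tolerances up to $24d\log N$, and obtain 0–1 error $O(d\log(N)/N)$ on realizable sequences. Daskalakis and Golowich [12] orient an edge of the one-inclusion graph by random walks from its ends, and bound the number of oracle calls. We know of no earlier lower bound on leave-one-out regret as a function of the tolerance.

### C. Local Orientation of Graphs

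The closest techniques come from distributed computing. Barenboim and Elkin [13] orient sparse graphs by removing low-degree nodes in parallel, trading the number of rounds against the out-degree. Lower bounds based on indistinguishable neighborhoods in regular trees go back to Linial [14]. We borrow both ideas. Three further steps are needed here: handling the unbounded loss, realizing the hard tree by a class of small VC dimension, and dealing with learners that see which sample each edge represents.

We also use the representation of a proper loss as a mixture of cost-weighted classification losses, as in Schervish [15]. Our hard class is a truncated linear tree code [16], [17].

## III. Contributions and Paper Outline

All our results concern deterministic binary classes. Asymptotic statements are for fixed $d$.

1. *Small tolerance.* If $r<d$, no $r$-local learner improves on a fair coin in the worst case.

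2. *Graph learners.* We construct a learner with regret $O((\log N+N^{d/(r+1)})/N)$ and prove a matching lower bound for $r\ge d$. For fixed $r$, the hard class has VC dimension at most $d$, contains $\Omega(N^d)$ sequences, and has a complete regular tree as its one-inclusion graph.

3. *General local learners.* Knowing where each hypothesis errs can reduce the exponent $d/(r+1)$ by at most a universal constant factor when $r\ge d$. For $d=1$ it does not change the rate.

Section IV defines the problem. Sections V, VI and VII treat these three cases. Section VIII compares the results with the 0–1 loss, and Section IX concludes. The proofs are in the appendix.

## IV. Formal Problem Definition and Notations

Throughout, $d\ge1$, $N\ge2d$ and $r\ge0$ are integers, and logarithms are natural. Fix $N$ distinct features $x^N$. We identify a deterministic class with its set $C\subseteq\{0,1\}^N$ of realizable outcome sequences. Only realizable sequences matter for the worst-case regret. On them the reference has zero loss, so
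$$R_{loo}(y,C,q)=\frac1N\sum_{t=1}^N-\log q_t(y_t),\qquad y\in C,$$
where $q_t$ is the assignment made when $y_t$ is hidden.

The *one-inclusion graph* of a set of sequences joins two of them when they differ in exactly one coordinate. When $y_t$ is hidden, define the training error and the *level set* by
$$\mathrm{err}_t(h)=|\{i\ne t:h_i\ne y_i\}|,\qquad C_r(t,y)=\{h\in C:\mathrm{err}_t(h)\le r\}.$$
Neither depends on $y_t$.

- An **$r$-local learner** computes $q_t$ from $t$, the training labels $y^{N\setminus t}$, and $C_r(t,y)$.
- An **$r$-local graph learner** computes $q_t$ from $t$, $y^{N\setminus t}$, and the isomorphism type of the one-inclusion graph of $C_r(t,y)$, with each node $h$ marked by $(\mathrm{err}_t(h),h_t)$.

Both know $x^N$, $d$ and $r$, and have unlimited computation. We study
$$R_r^{loc}=\inf_{q\ r\text{-local}}\ \max_{\mathrm{VC}(C)\le d}\ \max_{y\in C}R_{loo}(y,C,q),$$
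and the corresponding value $R_r^{gr}\ge R_r^{loc}$ for graph learners.

The learner is chosen before the class, as the pNML is. Our lower bounds on the tolerance do not apply to a learner designed for one known class. For $r\ge N-1$ the level set is all of $C$, and $R_r^{loc}$ is the worst-case min-max regret of [1].

The pNML-2 is a 0-local graph learner. So is the pNML, if a non-realizable completion receives weight zero. Other graph learners include exponential weights over the level set, $r$ rounds of the node removal in [1, Theorem 5], and the classification rule of [11] with largest tolerance $r$.

### A. Notations

| Symbol | Meaning |
|---|---|
| $\oplus$ | Coordinatewise addition modulo 2 |
| $\mathbf 1_t$ | The sequence with a single 1, at coordinate $t$ |
| $\mathbb T(D,L)$ | The tree truncated at depth $L$ in which the root has $D$ children and every other node has $D-1$ |

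We use two classical facts about a class $C$ of VC dimension at most $d$.

- **Density** [7]: every subgraph of its one-inclusion graph with $n$ nodes has at most $dn$ edges.
- **Size** [18], [19]: $|C|\le(eN/d)^d$.

Replacing $C$ by $y\oplus C$ preserves both its VC dimension and its graph.

## V. Small Tolerance

**Setting:** We begin with $r<d$, which includes the pNML.

**Results:** The failure found in [1] extends to every learner in this range.

**Theorem 1.** *If $r<d$, then $R_r^{loc}=R_r^{gr}=\log2$.*

The hard class is the "$d$-unique-values" class of [1], translated by a random sequence. Its level sets coincide with those of the full cube.

## VI. Graph Learners

**Setting:** If only one sequence agrees with the training labels, the learner can give its test label probability one. Otherwise there are two such sequences, joined by an edge, and the learner must divide the probability between them.

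**Results:** We first give the upper bound.

**Theorem 2.** *For every $M\ge1$ there is an $r$-local graph learner such that, whenever $\mathrm{VC}(C)\le d$, $|C|\le M$ and $y\in C$,*
$$R_{loo}(y,C,q)\le\frac dN\left(\log\frac{eN}d+\pi M^{1/(r+1)}\right).$$
*In particular, $R_r^{gr}$ satisfies this bound with $M=(eN/d)^d$.*

Applying the analysis of [1, Theorem 5] to $r$ rounds of node removal gives the product of $\log N$ and $M^{1/(r+1)}$. To obtain their sum, we use an unbalanced removal procedure at each probability scale $s$.

Put $\Delta=dM^{1/(r+1)}$. For $s\in[d/N,1/2]$, define
$$\lambda_j=\begin{cases}\Delta\sqrt{(1-s)/s},&j\text{ odd},\\[2pt] \Delta\sqrt{s/(1-s)},&j\text{ even},\end{cases}$$
and
$$V_0=C,\qquad V_j=\{w\in C:\ w\text{ has more than }d+\lambda_j\text{ neighbors in }V_{j-1}\}.\tag{1}$$
For an ordered pair $(v,u)$ of neighbors, test in turn whether $u\in V_1$, $v\in V_2$, $u\in V_3$, and so on. Let $J$ be the index of the first failed test, with $J=r+1$ if the first $r$ tests pass. We say that *$v$ yields to $u$ at scale $s$* if $J$ is even. At scales $s<d/N$, no node yields.

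Let $a(v,u)$ be the Lebesgue measure of the set of scales in $(0,1/2]$ at which $v$ yields to $u$. On the edge $\{v,u\}$, the learner gives the test label of $v$ probability
$$q(v,u)=\tfrac12-a(v,u)+a(u,v).\tag{2}$$
This lies in $[0,1]$, and $q(v,u)+q(u,v)=1$.

For the converse, we need a class in which the two ends of many edges look alike. A regular tree has this property. Giving each edge its own coordinate allows only $N+1$ nodes. The next lemma reuses coordinates so that, for fixed $d$ and $r$, the tree reaches the largest order of size that the VC dimension permits.

**Lemma 1.** *Let $r\ge d$, and suppose that*
$$D=\left\lfloor\frac{N^{d/(r+1)}}{4(d+1)^2}\right\rfloor\ge1.$$
*There is a class $T\subseteq\{0,1\}^N$ of VC dimension at most $d$ whose one-inclusion graph is $\mathbb T(D,r+1)$. The number of ones in each node equals its depth. For each child $\mathbf 1_t$ of the root, the nodes with a 1 at $t$ are exactly that child and its descendants.*

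**Theorem 3.** *If $r\ge d$, then*
$$R_r^{gr}\ge\frac{\log2}N\left\lfloor\frac{N^{d/(r+1)}}{4(d+1)^2}\right\rfloor.$$

Together, these bounds give the rate at every tolerance.

**Corollary 1.** *For every $d$ there are $c,c',N_0>0$ such that, for all $N\ge N_0$ and all $r\ge0$,*
$$c\min\left\{1,\frac{\log N+N^{d/(r+1)}}N\right\}\le R_r^{gr}\le c'\min\left\{1,\frac{\log N+N^{d/(r+1)}}N\right\}.$$

**Discussion:** The regret first vanishes at $r=d$, where it has order $N^{-1/(d+1)}$. For $d=1$, the successive rates are $1,N^{-1/2},N^{-2/3},N^{-3/4},\ldots$, starting with the constant regret of the pNML.

## VII. General Local Learners

**Setting:** The learner now sees the sequences in the level set themselves. The class of Lemma 1 is no longer suitable, since its coordinates reveal the depth of each edge.

**Results:** We assign coordinates to edges by a random rule that is symmetric about each root edge.

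**Theorem 4.** *For all $d\ge1$ and $r\ge0$,*
$$R_r^{loc}\ge\frac1{4N}\left\lfloor\frac{N^{d/(4(r+d))}}{4\sqrt d}\right\rfloor.$$
*For $d=1$, we also have $R_r^{loc}\ge\lfloor N^{1/(r+1)}\rfloor/(2N)$, and Corollary 1 holds for $R_r^{loc}$.*

We can now locate the tolerance at which the regret of [1] becomes attainable.

**Corollary 2.** *Fix $d$ and $0<\epsilon<1$. Put $r_0=d\log N/\log\log N$, and let $r=r(N)$ with $N\to\infty$.*

1. *If $r\ge(1+\epsilon)r_0$, then both $R_r^{gr}$ and $R_r^{loc}$ equal $(d+o(1))\log(N)/N$.*
2. *If $r\le(1-\epsilon)r_0$, then $NR_r^{gr}/\log N\to\infty$. For $d=1$, the same holds for $R_r^{loc}$.*
3. *If $r\le(1-\epsilon)r_0/4$, then $NR_r^{loc}/\log N\to\infty$.*

**Discussion:** The data are noiseless, so one training error already rules a hypothesis out. Nevertheless, a general-purpose learner with optimal regret must consult hypotheses whose number of errors grows almost logarithmically with $N$.

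## VIII. Comparison To the 0–1 Loss

Replacing $-\log q_t(y_t)$ by $1-q_t(y_t)$ gives the error of a randomized classifier. Denote the resulting min-max values by $E_r^{gr}$ and $E_r^{loc}$.

**Corollary 3.** *For fixed $d$, the value $E_r^{gr}$ has order $\min\{1,N^{d/(r+1)}/N\}$, uniformly in $r$. For either kind of learner, error $O(1/N)$ is attainable if and only if $r=\Omega(\log N)$.*

The logarithmic tolerance used in [11] thus has the order needed for optimal 0–1 error. Under log-loss, the optimal regret already contains a factor $\log N$. This factor absorbs the cost of locality earlier, and accounts for the $\log\log N$ in Corollary 2.

## IX. Conclusions and Future Work

We measured how far the refitting approach of the pNML must be extended to learn deterministic binary VC classes under the leave-one-out criterion. Changing $d$ training labels is necessary and sufficient for vanishing regret. For fixed $d$, optimal regret requires changing on the order of $d\log N/\log\log N$ labels. For graph learners, we found the rate at every tolerance and the leading constant of this threshold.

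For general local learners with $r\ge d\ge2$, we have not determined the exact exponent. Our bounds place it between $d/(4(r+d))$ and $d/(r+1)$. Another open question is the corresponding trade-off for probabilistic classes, with the tolerance measured in log-likelihood.

## Appendix: Proofs

We repeatedly use the following observation. If $y_t$ is a fair bit given the learner's input, then the expected log-loss at $t$ is at least $\log2$, and the expected 0–1 loss is $1/2$.

### Proof of Theorem 1

The constant assignment $1/2$ has regret $\log2$.

For the converse, draw $y$ uniformly from $\{0,1\}^N$, and let $C$ be the Hamming ball of radius $d$ around $y$. Its VC dimension is $d$. Every sequence with at most $r$ training errors is within distance $r+1\le d$ of $y$, and so belongs to $C$. The level set is therefore determined by $t$ and $y^{N\setminus t}$. Hence $y_t$ is a fair bit given the learner's input, for every $t$. The expected regret is at least $\log2$, so some $y$ has at least this regret. ∎

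### Proof of Theorem 2

**General Idea:** We show that the sets in (1) become empty within $r+1$ steps. This bounds the number of neighbors to which a node yields, and the number that do not yield to it. The loss is bounded by an integral of these two counts.

**The sets become empty.** Fix $s\in[d/N,1/2]$. For any $A,B\subseteq C$, the number of ordered adjacent pairs in $A\times B$ is at most $d(|A|+|B|)$. Indeed, neighbors have opposite parity of their number of ones. Apply the density bound once to the even nodes of $A$ together with the odd nodes of $B$, once with the parities exchanged, and add.

If $V_j$ is nonempty, this gives
$$(d+\lambda_j)|V_j|<d(|V_j|+|V_{j-1}|),\qquad\text{so}\qquad |V_j|<\frac d{\lambda_j}|V_{j-1}|.$$
Since $\lambda_1\ge\Delta$ and $\lambda_j\lambda_{j+1}=\Delta^2$, we have $\prod_{j=1}^{r+1}\lambda_j\ge\Delta^{r+1}$. If $V_{r+1}$ were nonempty, all earlier sets would be nonempty too, and
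$$|V_{r+1}|<M(d/\Delta)^{r+1}=1.$$
Thus $V_{r+1}=\emptyset$. In particular, test number $J$ fails even when $J=r+1$.

**The two counts.** Fix $v$, and suppose that it yields to $u$. Then $J$ is the least positive even index with $v\notin V_J$, so $J$ does not depend on the choice of such a $u$. The preceding test passed, so $u\in V_{J-1}$. By (1),
$$|\{u:\ v\text{ yields to }u\}|\le d+\Delta\sqrt{s/(1-s)}.\tag{3}$$
Now fix $u$, and suppose that its neighbor $v$ does not yield to it. Then $J$ is the least odd index with $u\notin V_J$, and $v\in V_{J-1}$. Hence
$$|\{v\text{ adjacent to }u:\ v\text{ does not yield to }u\}|\le d+\Delta\sqrt{(1-s)/s}.\tag{4}$$
For $s<d/N$, the first count is zero and the second is at most $N$.

**Locality.** The ends $v,u$ of the test edge are the two nodes marked with zero training errors. Every node within graph distance $r$ of them belongs to the level set. Run (1) on the graph of the level set. By induction on $j\le r$, membership in $V_j$ is computed correctly for every node within distance $r-j$ of $\{v,u\}$. The first $r$ tests, and therefore (2), depend only on the marked graph.

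**The loss.** For any measurable $F\subseteq(0,1)$ with measure $|F|$, monotonicity of $1/s$ gives
$$-\log|F|=\int_{|F|}^1\frac{ds}s\le\int_{(0,1)\setminus F}\frac{ds}s.\tag{5}$$
For neighbors $v,u$, take
$$F=\{s:\ v\text{ does not yield to }u\text{ at scale }s\}\ \cup\ \{1-s:\ u\text{ yields to }v\text{ at scale }s\},$$
where $s$ ranges over $(0,1/2)$. By (2), $|F|=q(v,u)$. Thus
$$-\log q(v,u)\le\int_0^{1/2}\left(\frac{\mathbb 1[v\text{ yields to }u]}s+\frac{\mathbb 1[u\text{ does not yield to }v]}{1-s}\right)ds.$$
Coordinates with no incident edge contribute no loss. Summing over the neighbors of $v$ and applying (3) and (4),
$$\begin{aligned}
NR_{loo}(v,C,q)&\le\int_0^{d/N}\frac N{1-s}\,ds+\int_{d/N}^{1/2}\left(\frac ds+\frac d{1-s}+\frac{2\Delta}{\sqrt{s(1-s)}}\right)ds\\
&\le d\log\frac Nd+(N-d)\log\frac N{N-d}+\pi\Delta\\
&\le d\log\frac{eN}d+\pi\Delta.
\end{aligned}$$
The size bound permits $M=(eN/d)^d$ for every class of VC dimension at most $d$. ∎

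### Proof of Lemma 1

**General Idea:** Each depth receives its own block of coordinates, and a path selects one coordinate per block. We make the selection so that two paths, once they separate, agree in fewer than $d$ blocks.

**Parameters.** Put $\ell=r+1\ge d+1$. The function $(2\ell^2)^{1/\ell}$ decreases for $\ell\ge2$, so $(2\ell^2)^{d/\ell}\le2(d+1)^2$. Therefore
$$2\le2D\le\left(\frac N{2\ell^2}\right)^{d/\ell}.$$
In particular $N>2\ell^2$, and Bertrand's postulate gives a prime $p\in[N/(2\ell),N/\ell]$. It satisfies
$$(2D)^\ell\le(p/\ell)^d,\qquad D<p.\tag{6}$$

**The code.** Let $\Gamma$ be an $\ell\times\ell$ lower triangular matrix over $\mathbb F_p$, with ones on the diagonal and independent uniform entries below it. Fix a nonzero $\delta\in\{-(D-1),\ldots,D-1\}^\ell$, and let $i$ be its first nonzero position. Then $\delta_i\ne0$ in $\mathbb F_p$, so the entries $(\Gamma\delta)_j$ with $j>i$ are independent and uniform. The probability that at least $d$ of them vanish is at most $(\ell/p)^d$.

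There are fewer than $(2D)^\ell$ such vectors. By (6), we may fix $\Gamma$ with the following property:

> (P) For every such $\delta$, fewer than $d$ entries of $\Gamma\delta$ vanish after the first nonzero position of $\delta$.

**The class.** Index $\ell p\le N$ coordinates by $\{1,\ldots,\ell\}\times\mathbb F_p$, and keep all other coordinates zero. Identify a sequence with its set of ones. Represent the nodes of $\mathbb T(D,\ell)$ by words $b=(b_1,\ldots,b_j)$, where $0\le j\le\ell$, $0\le b_1<D$, and $0\le b_i<D-1$ for $i>1$. Define
$$h_b=\{(i,(\Gamma b)_i):1\le i\le j\},$$
which makes sense because $(\Gamma b)_i$ involves only $b_1,\ldots,b_i$. Let $T$ be the set of all $h_b$.

Since $\Gamma$ is triangular with unit diagonal, $h_b\subseteq h_{b'}$ exactly when $b$ is a prefix of $b'$. The one-inclusion graph is therefore $\mathbb T(D,\ell)$. Also, $|h_b|$ is the length of $b$, and the coordinate $(1,b_1)$ identifies its root branch.

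**The VC dimension.** Suppose that a set $S$ of $d+1$ coordinates is shattered. Some $h_b$ contains $S$, so its elements lie in distinct blocks $i_0<i_1<\cdots<i_d$. Some $h_{b'}$ contains all of them except the one in block $i_0$. Both words have length at least $i_d$, and they first differ at a position at most $i_0$.

Truncate both words to length $i_d$, and let $\delta$ be their difference, padded with zeros. Then $\Gamma\delta$ vanishes at $i_1,\ldots,i_d$, contradicting (P). ∎

### Proof of Theorem 3

If the integer part is zero, there is nothing to prove. Otherwise take $T$ from Lemma 1, draw $y$ uniformly, and put $C=y\oplus T$. The true sequence $y$ is the root.

Let $t$ be one of the $D$ coordinates of the root edges. A node in the branch of $t$ has training error equal to its depth minus one, and predicts $1-y_t$. Every other node has training error equal to its depth, and predicts $y_t$.

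The marked graph of $C_r(t,y)$ thus consists of two complete $(D-1)$-ary trees of depth $r$, joined at their roots. In each tree, the error mark is the distance from its root. One tree predicts 0 and the other predicts 1. This marked graph does not depend on $y$, so $y_t$ is a fair bit given the learner's input. The expected total loss is at least $D\log2$, and some $y$ has at least this loss. ∎

### Proof of Corollary 1

We need the bound of [1, Theorem 7], which implies, uniformly in $r$,
$$NR_r^{loc}\ge(d-o(1))\log N.\tag{7}$$
For completeness, we give a short proof. Consider the sequences with at most $d$ ones, and a learner whose total loss on each is at most $\Lambda$. A node with $d-1$ ones has $N-d+1$ edges to nodes with $d$ ones. Since $q\le-\log(1-q)$, the probabilities given to the latter nodes on these edges sum to at most $\Lambda$. Their average over all such edges is therefore at most $\Lambda/(N-d+1)$.

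Each node with $d$ ones has $d$ such edges, so Jensen's inequality gives
$$\Lambda\ge d\log\frac{N-d+1}\Lambda.$$
If $\Lambda\le d\log N$, the right side is at least $(d-o(1))\log N$. This proves (7).

For $r<d$, the corollary follows from Theorem 1. For $r\ge d$, the lower bound follows from Theorem 3 and (7), where (7) also absorbs the rounding. The upper bound follows from Theorem 2 and the constant assignment $1/2$. ∎

### Proof of Theorem 4

**General Idea:** We label the edges of a regular tree by random coordinates. Exchanging the ends of a root edge then flips the hidden label while preserving the learner's input. A bound on repeated coordinates controls the VC dimension and keeps the leaves out of the level set.

**The construction.** Put
$$g=\lceil d/2\rceil,\qquad L=r+2g,\qquad D=\left\lfloor\frac{N^{d/(4(r+d))}}{4\sqrt d}\right\rfloor,$$
and assume $D\ge1$. Give each edge $e$ of $\mathbb T(D,L)$ an independent uniform coordinate $c(e)\in\{1,\ldots,N\}$. For a node $w$, let $\sigma_w$ be the modulo-2 sum of $\mathbf 1_{c(e)}$ along the path from the root $o$ to $w$. Draw $y$ uniformly and independently of $c$, and put
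$$C=\{y\oplus\sigma_w:\ w\in\mathbb T(D,L)\}.$$
The true sequence $y$ corresponds to the root.

For a set $P$ of edges, let $\mathrm{rep}(P)=|P|-|c(P)|$ count the repetitions. Call $c$ *good* if the root edges have distinct coordinates and $\mathrm{rep}(P\cup P')<g$ for every two paths $P,P'$ starting at the root.

**Step 1: $c$ is good with probability at least $3/4$.** Since $D\le N^{1/4}/4$, two root edges share a coordinate with probability at most $D^2/(2N)\le1/32$.

A union of two root paths has at most $2L$ edges. Revealing their coordinates in order, the probability of at least $g$ repetitions is at most
$$\binom{2L}g\left(\frac{2L}N\right)^g\le\left(\frac{4L^2}N\right)^g.$$
The tree has $\sum_{j=1}^LD(D-1)^{j-1}\le D^L$ non-root nodes, so at most $D^{2L}$ pairs of paths need checking.

We have $g/(2L)\ge d/(4(r+d))$. Also, $(2L)^{1/L}$ decreases for $L\ge2$, and $L\ge2g$, so $(2L)^{g/L}\le2\sqrt g\le2\sqrt d$. Consequently,
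$$2D\le\left(\frac N{4L^2}\right)^{g/(2L)}.$$
The union bound over pairs of paths is therefore at most $2^{-2L}\le1/16$. The two failure probabilities sum to less than $1/4$.

**Step 2: if $c$ is good, then $\mathrm{VC}(C)\le2g-1\le d$.** Suppose that a set $S$ of size $2g$ is shattered. Choose $w$ with $\sigma_w=1$ on $S$, and let $P$ be its root path. List $S$ as $a_1,\ldots,a_{2g}$ in order of first appearance on $P$. Choose $w'$, with root path $P'$, such that $\sigma_{w'}(a_i)=1$ exactly for even $i$.

Fix $i\le g$, and suppose that each of $a_{2i-1}$ and $a_{2i}$ labels only one edge of $P\cup P'$. These two edges lie on $P$, in this order. The path $P'$ contains the second, and hence also the first. This gives $\sigma_{w'}(a_{2i-1})=1$, a contradiction. Each of the $g$ pairs therefore contributes a repetition, so $c$ is not good.

**Step 3: if $c$ is good, nodes at depth $L$ contribute nothing to any level set.** A root path of length $L$ has at most $g-1$ repetitions. At least $L-2(g-1)=r+2$ coordinates appear on it exactly once. The corresponding sequence has at least $r+1$ training errors, whichever coordinate is hidden.

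**Step 4: symmetry.** In this step we do not condition on $c$ being good. Fix a root edge $e=\{o,u\}$, and put $t=c(e)$. Let $U_e$ be the subtree of nodes within distance $L-1$ of $o$ or $u$, and define
$$W_e=\{y\oplus\sigma_w:\ w\in U_e,\ \mathrm{err}_t(y\oplus\sigma_w)\le r\}.$$
The two sides of $e$ in $U_e$ are isomorphic. Let $\phi$ be an automorphism of $U_e$ of order two that exchanges them. The map
$$(c|_{U_e},\,y)\longmapsto(c|_{U_e}\circ\phi,\ y\oplus\mathbf 1_t)$$
preserves the joint distribution.

Under the new labeling, the path sum at $w$ is the old sum along the path from $u$ to $\phi(w)$, namely $\mathbf 1_t\oplus\sigma_{\phi(w)}$. The new sequence at $w$ is thus $y\oplus\sigma_{\phi(w)}$. The map therefore preserves $(t,y^{N\setminus t},W_e)$ and flips $y_t$. Hence $y_t$ is a fair bit given this triple.

**Step 5: the loss.** Run the learner on this triple, extending it arbitrarily to inputs on which it is undefined. Let $Z_e\in[0,1]$ be the probability it gives to $1-y_t$. By Steps 1 and 4,
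$$\mathbb E\big[Z_e\,\mathbb 1[c\text{ is good}]\big]\ge\tfrac12-\tfrac14=\tfrac14.$$
Summing over the root edges, there are a good $c$ and a $y$ with $\sum_eZ_e\ge D/4$.

For this choice, $C$ has VC dimension at most $d$ by Step 2. Every node outside $U_e$ has depth $L$, so Step 3 gives $W_e=C_r(c(e),y)$. Thus the $Z_e$ are the learner's actual error probabilities at $D$ distinct coordinates. Since $-\log(1-Z_e)\ge Z_e$, its total log-loss is at least $D/4$.

**The case $d=1$.** Take instead $g=1$, $L=r+1$ and $D=\lfloor N^{1/(r+1)}\rfloor$. The tree has at most $D^L\le N$ edges, so we can choose $c$ uniformly among injective labelings. It is always good, and Step 2 applies.

A node outside $U_e$ has $r+1$ distinct coordinates on its root path, none equal to $t$. Hence $W_e=C_r(t,y)$ again. The restriction of $c$ to $U_e$ is uniform among injective labelings, so Step 4 also applies. The expected total error is $D/2$, which proves the second bound. Combining it with (7) and $R_r^{loc}\le R_r^{gr}$ gives Corollary 1 for $R_r^{loc}$. ∎

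### Proof of Corollary 2

Note that $N^{d/r_0}=\log N$. If $r\ge(1+\epsilon)r_0$, then
$$(eN/d)^{d/(r+1)}\le(\log N)^{1/(1+\epsilon)+o(1)}=o(\log N).$$
Theorem 2 and (7) give part 1.

If $r\le(1-\epsilon)r_0$, then $N^{d/(r+1)}\ge(\log N)^{1/(1-\epsilon)-o(1)}$. Part 2 follows from Theorems 1 and 3, and from the case $d=1$ of Theorem 4.

If $r\le(1-\epsilon)r_0/4$, the same lower estimate holds for $N^{d/(4(r+d))}$. Theorem 4 gives part 3. ∎

### Proof of Corollary 3

For the upper bound, use only the scale $s=1/2$, with $M=(eN/d)^d$. On an edge $\{v,u\}$, give $v$ probability
$$\tfrac12-\tfrac12\mathbb 1[v\text{ yields to }u]+\tfrac12\mathbb 1[u\text{ yields to }v].$$
By (3) and (4), the total error at any node is at most $d+d(eN/d)^{d/(r+1)}$. A fair coin has average error $1/2$, and we use the better of these two rules.

The proofs of Theorems 1 and 3 apply with $1/2$ in place of $\log2$. A class of two adjacent sequences forces average error at least $1/(2N)$, which absorbs the rounding. This gives the stated order of $E_r^{gr}$, and shows that $r=\Omega(\log N)$ suffices for error $O(1/N)$.

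Finally, the proof of Theorem 4 bounds the 0–1 loss directly. Thus $E_r^{loc}=O(1/N)$ forces $N^{d/(4(r+d))}=O(1)$, that is, $r=\Omega(\log N)$. ∎
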